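# Worst-case risk of the unbiased $C_p$ criterion for adaptive Network Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive Network Lasso has two tuning parameters, a penalty level $\lambda$ and a weight exponent $\delta$. Kirishima, Ohishi, Oda and Yanagihara derived an estimator of its degrees of freedom that accounts for the randomness of the weights, and recommended the resulting $C_p$ criterion for selecting both parameters. We determine how poorly this rule can predict. We assume Gaussian errors, an orthogonal design with $k$ variables at each vertex, and at most $m$ vertices, where $k$ and $m\ge5$ are fixed. The criterion is minimized over all $\lambda\ge0$. Let $\rho$ be the ratio of the largest to the smallest sample size among the vertices. If $\delta$ ranges over a nondegenerate compact interval of positive numbers, the worst-case risk is of exact order $\rho$ times that of least squares, and the rule can be inconsistent for prediction. If $\delta$ ranges over a finite set with smallest positive element $\delta_0$, the exact order is $\rho^{1/2}$ when $\delta_0\le1$, and $\rho^{(1+\delta_0)/(4\delta_0)}$ when $\delta_0>1$ and $k=1$. If $k=1$ and the exponents form a bounded set accumulating at zero, the worst-case risk is infinite even for equal sample sizes. In contrast, the two biased estimators that the unbiased one was meant to replace always keep the risk within a universal factor of least squares.

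## 1 Introduction

Suppose that each of the $m$ vertices of a graph carries a regression model

$$y_j=X_j\beta_j^*+\varepsilon_j,\qquad \varepsilon_j\sim N_{n_j}(0,\sigma^2I_{n_j})\qquad(j=1,\dots,m),$$

with independent errors, $\beta_j^*\in\mathbb R^k$ and $n_j>k$. We assume throughout that $X_j'X_j=n_jI_k$, and we put $n=\sum_jn_j$. Let $z_j$ be the least squares (LS) estimator of $\beta_j^*$, and let $s^2$ be the usual unbiased estimator of $\sigma^2$. For an edge $e=\{j,\ell\}$, put $d_e=\|z_j-z_\ell\|$. Network Lasso (Hallac *et al.* [5]) with adaptive weights (Zou [14]) is the minimizer $\hat\beta$ of

$$\frac12\sum_{j=1}^m\|y_j-X_j\beta_j\|^2+\lambda\sum_{e=\{j,\ell\}}d_e^{-\delta}\|\beta_j-\beta_\ell\|.$$

Given an estimator $\nu$ of the degrees of freedom, the $C_p$ criterion (Mallows [8]) is

$$C_p(\delta,\lambda)=\frac1{s^2}\sum_{j=1}^m\|y_j-X_j\hat\beta_j\|^2+2\nu(\delta,\lambda).$$

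Kirishima *et al.* [6] compared three choices of $\nu$. The first, $\nu^{(1)}$, counts the distinct fitted coefficients. The second, $\nu^{(2)}$, is the divergence of the fit with the weights held fixed. The third, $\nu^{(3)}$, is their main result and also differentiates the weights. They selected $\lambda$ together with $\delta\in\{0,0.5,1,2,\dots,10\}$, and $\nu^{(3)}$ gave the smallest prediction error in 14 of 16 simulated settings. We ask how far this finding can be turned into a guarantee.

Let $\Delta\subset[0,\infty)$ be a bounded set containing a positive number, and put $\delta_0=\inf(\Delta\setminus\{0\})$ and $\delta_1=\sup\Delta$. The criterion is discontinuous, so its infimum need not be attained. We therefore let $(\hat\delta,\hat\lambda)$ be any measurable choice in $\Delta\times[0,\infty)$ at which $C_p$ is within $1$ of its infimum. Our bounds hold for every such choice. The loss of the selected fit is

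$$\mathrm{Loss}=\frac1{\sigma^2}\sum_{j=1}^m\|X_j(\hat\beta_j-\beta_j^*)\|^2 .$$

Thus $E[\mathrm{Loss}]/n$ is the MSE reported in [6], and LS has risk $E[\mathrm{Loss}]=mk$. Let $R(\nu,\Delta,\rho)$ be the supremum of $E[\mathrm{Loss}]$ over all graphs with at most $m$ vertices, all $\beta^*$ and $\sigma$, and all designs as above with $\max_jn_j/\min_jn_j\le\rho$. For fixed $m\ge5$ and $k$, we prove the following, where $\asymp$ refers to $\rho\to\infty$.

| $\nu$ | $\Delta$ | $k$ | $R(\nu,\Delta,\rho)$ |
|---|---|---|---|
| $\nu^{(1)}$, $\nu^{(2)}$, $\max\{\nu^{(3)},0\}$ | any | any | at most $6mk+2$ |
| $\nu^{(3)}$ | finite, $\delta_0>1$ | $1$ | $\asymp\rho^{(1+\delta_0)/(4\delta_0)}$ |
| $\nu^{(3)}$ | finite, $\delta_0\le1$ (as in [6]) | any | $\asymp\rho^{1/2}$ |
| $\nu^{(3)}$ | contains an open interval, $\delta_0>0$ | any | $\asymp\rho$ |
| $\nu^{(3)}$ | $\delta_0=0$ | $1$ | $\infty$, already for $\rho=1$ |

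Hence no bound on the risk in terms of $m$ and $k$ alone is possible for $\nu^{(3)}$, although LS is always a candidate.

Selection by Stein's unbiased risk estimate (Stein [11]) has been studied from several directions. Sardy [10] used it to choose the threshold and exponent of adaptive Lasso, and quantified how erratic it becomes for large exponents. Bernardi *et al.* [2] derived the corrections due to adaptive weights for Lasso and Group Lasso. They showed that these are nonnegative when the fitted coefficients agree in direction with the LS coefficients. Our examples exploit the failure of the analogous condition on a graph.

Tibshirani and Rosset [12] bounded the excess risk of tuning by its excess optimism, and Cauchois *et al.* [3] gave bounds for linear estimators. For nonlinear estimators, the closest work is Bellec and Zhang [1]. They prove oracle inequalities for finitely many Lipschitz estimators, with remainders depending on the Lipschitz constant. Their lower-bound example has an excess error of smaller order than the LS risk. Instability of unbiased risk estimation is also known in ill-posed problems (Cavalier and Golubev [4], Lucka *et al.* [7]), where too little regularization is selected. Here the selected fit is unboundedly worse than using no regularization, in a fixed dimension. We know of no earlier result of this kind for an adaptive Lasso-type penalty.

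Section 2 fixes notation and collects bounds valid on every graph. Section 3 states the risk bounds, and Section 4 describes the examples that attain them. Section 5 lists the cases left open. All proofs are in the Appendix.

## 2 Preliminaries

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m$, $k$ and $\Delta$. We work on the almost sure event that the $z_j$ are distinct.

Put $n_0=\min_jn_j$, $a_j=n_j/n_0\in[1,\rho]$, $\omega^2=\sigma^2/n_0$ and $\tau=s^2/\sigma^2$. Then $z_j\sim N_k(\beta_j^*,\omega^2a_j^{-1}I_k)$. The variable $\tau$ is independent of $z=(z_1',\dots,z_m')'$, with $E[\tau]=1$ and $E[\tau^2]\le3$. From now on we write $\lambda$ for $\lambda/n_0$, so that $\hat\beta$ minimizes

$$\frac12\sum_ja_j\|z_j-\beta_j\|^2+\sum_{e=\{j,\ell\}}f_e\|\beta_j-\beta_\ell\|,\qquad f_e=\lambda d_e^{-\delta}.\tag{1}$$

Up to an additive constant, $C_p$ equals

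$$\Psi=\frac{Q}{\omega^2\tau}+2\nu,\qquad Q=\sum_ja_j\|z_j-\hat\beta_j\|^2.$$

Let $\hat Q$ and $\hat\nu$ be the values at $(\hat\delta,\hat\lambda)$. If $V\sim\chi^2_{mk}$ denotes the loss of LS, then

$$\frac{\hat Q}{2\omega^2}-V\le\mathrm{Loss}\le\frac{2\hat Q}{\omega^2}+2V.\tag{2}$$

Comparison with the candidate $\lambda=0$, at which $Q=0$ and $\nu=mk$, gives

$$\hat Q/\omega^2\le\tau(2mk+1-2\hat\nu).\tag{3}$$

Let $D_j$ be the set of neighbors of $j$. We call the edge $\{j,\ell\}$ *cut* if $\hat\beta_j\ne\hat\beta_\ell$. The optimality conditions for (1) are

$$a_j(z_j-\hat\beta_j)=\sum_{\ell\in D_j}f_{j\ell}\theta_{j\ell},\tag{4}$$

where $\theta_{j\ell}=-\theta_{\ell j}$, $\|\theta_{j\ell}\|\le1$, and $\theta_{j\ell}=(\hat\beta_j-\hat\beta_\ell)/\|\hat\beta_j-\hat\beta_\ell\|$ on cut edges.

Orient each edge $e=(j,\ell)$ arbitrarily, and put $B_e\beta=\beta_j-\beta_\ell$, $\theta_e=\theta_{j\ell}$ and $u_e=B_ez/d_e$. Vertices with equal fitted vectors form $\hat t$ *clusters*. Let $T$ be the $mk\times\hat tk$ matrix that copies one vector per cluster to the vertices of that cluster, and let $A=\mathrm{diag}(a_1,\dots,a_m)\otimes I_k$. Define

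$$M=T'\Big\{A+\sum_{e\text{ cut}}\frac{f_e}{\|B_e\hat\beta\|}B_e'(I_k-\theta_e\theta_e')B_e\Big\}T,\qquad\Gamma=TM^{-1}T',$$

$$J=\Gamma A+\delta\sum_{e\text{ cut}}\frac{f_e}{d_e}\Gamma B_e'\theta_eu_e'B_e,\qquad g=\Gamma A(z-\hat\beta).$$

In this notation, the estimators in equation (20) of [6] are $\nu^{(1)}=\hat tk$, $\nu^{(2)}=\mathrm{tr}(\Gamma A)$ and

$$\nu^{(3)}=\mathrm{tr}(J)=\nu^{(2)}+\delta\sum_{e\text{ cut}}\frac{f_e}{d_e}\,u_e'B_e\Gamma B_e'\theta_e.\tag{5}$$

Since $M\succeq T'AT$, we have $O\preceq A^{1/2}\Gamma A^{1/2}\preceq I$. With $a_e=\min\{a_j,a_\ell\}$, it follows that

$$0\le\nu^{(2)}\le\nu^{(1)},\qquad\|A^{1/2}g\|^2\le Q,\qquad-\nu^{(3)}\le2\delta\sum_{e\text{ cut}}\frac{f_e}{a_ed_e}.\tag{6}$$

Summing (4) over each cluster gives $T'\{A(\hat\beta-z)+\sum_{e\text{ cut}}f_eB_e'\theta_e\}=0$. As in [6], we differentiate this identity, but we let $\lambda$ vary as well. Along any differentiable curve of triples $(z,\lambda,\hat\beta)$ with $\lambda>0$ and with $\delta$ and the clusters fixed, we have $\dot f_e=f_e(\dot\lambda/\lambda-\delta u_e'B_e\dot z/d_e)$. Hence

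$$\dot{\hat\beta}=J\dot z-g\,\dot\lambda/\lambda.\tag{7}$$

The first two lemmas are deterministic consequences of (4) (see Appendices A.1 and A.2).

**Lemma 1.** Every cut edge $e$ satisfies the following.

(1) $f_e\le\sqrt{m\rho Q}$.

(2) If $\delta>0$, then $f_e\le2m^{2+2/\delta}\rho\,d_e$.

**Lemma 2.** If $k=1$, then $|z_j-\hat\beta_j|\le m^2(\lambda/a_j)^{1/(1+\delta)}$ for every $j$.

The next lemma reduces all our lower bounds to finding one candidate at which the criterion is very negative (see Appendix A.3).

**Lemma 3.** Let $\nu=\nu^{(3)}$ and $\mu=\min_ea_ed_e$. If some candidate has $\Psi\le-t$ with $t\ge2$, then

$$\hat Q\ge\frac{\mu^2t^2}{16\delta_1^2m^5\rho}.$$

This also holds when the candidates form any subset of $\Delta\times[0,\infty)$.

For a fixed exponent, such candidates are rare, even though $\lambda$ ranges over a continuum (see Appendix A.4).

**Lemma 4.** Fix $\delta>0$. For $t,q>0$, let $\mathcal B(t,q)$ be the event that some $\lambda>0$ has $\nu^{(3)}\le-t$ and $Q\le\omega^2q$. There is a constant $C$, depending only on $m$, $k$ and $\delta$, for which the following hold.

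(1) $P(\mathcal B(t,q))\le C\sqrt q/t$.

(2) If $k=1$, then $P(\mathcal B(t,q))\le C\sqrt{\rho q}\;t^{-1-\delta/(1+\delta)}$.

## 3 Main result

### 3.1 Nonnegative estimators and the unbiased estimator

We begin with a benchmark (see Appendix B.1).

**Proposition 1.** If $\nu$ is $\nu^{(1)}$, $\nu^{(2)}$ or $\max\{\nu^{(3)},0\}$, then $R(\nu,\Delta,\rho)\le6mk+2$ for all $\Delta$ and $\rho$.

The adaptive weights are singular where $d_e=0$, so one might suspect that the failures below come from a breakdown of Stein's identity. They do not (see Appendix B.2).

**Proposition 2.** For fixed $\delta,\lambda\ge0$, the estimator $\nu^{(3)}$ is unbiased for the degrees of freedom $\sigma^{-2}\sum_j\mathrm{tr}\,\mathrm{Cov}(y_j,X_j\hat\beta_j)$. Up to null sets, it is the only unbiased estimator that is a function of $(z,s^2)$.

### 3.2 Worst-case risk with the unbiased estimator

The following three theorems are proved in Appendices B.3–B.6.

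**Theorem 1.** Let $m\ge5$ and $k\ge1$, and suppose that $\Delta$ contains a nonempty open interval.

(1) If $\delta_0>0$, then $c\rho\le R(\nu^{(3)},\Delta,\rho)\le C\rho$ for all large $\rho$.

(2) There are a connected graph with five vertices, a fixed $\beta^*$ and a constant $c>0$ with the following property. If $\sigma=1$, $n_1=n_5=n_0$ is fixed, and $n_2=n_3=n_4\to\infty$, then the fit selected with $\nu^{(3)}$ satisfies

$$\liminf_{n\to\infty}P\Big(\frac{\mathrm{Loss}}n\ge\frac c{n_0^2}\Big)\ge1-2P(\chi_k^2>cn_0).$$

In part (2), the MSE does not tend to zero, and the probability of failure is close to one when $n_0$ is large. On the same data, $\nu^{(1)}$ and $\nu^{(2)}$ give an MSE of $O(1/n)$.

A finite grid of exponents reduces the damage but does not remove it.

**Theorem 2.** Let $m\ge5$ and $k\ge1$, let $\Delta$ be finite, and put

$$\alpha=\min\Big\{\frac12,\ \frac{1+\delta_0}{4\delta_0}\Big\}.$$

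For all large $\rho$, we have $c\rho^\alpha\le R(\nu^{(3)},\Delta,\rho)\le C\rho^{1/2}$. If $k=1$, the upper bound improves to $C\rho^\alpha$. Thus the exact order is $\rho^\alpha$ whenever $\delta_0\le1$ or $k=1$.

If arbitrarily small exponents are allowed, unequal sample sizes are not needed.

**Theorem 3.** Let $m\ge5$, $k=1$ and $\delta_0=0$. Then $R(\nu^{(3)},\Delta,1)=\infty$.

Finally, the risk can be unbounded even with only two candidates (see Appendix B.7).

**Proposition 3.** Let $k=1$ and $\Delta=\{\delta\}$ with $\delta>0$. For every large integer $\rho$, there are a model on five vertices with sample size ratio $\rho$ and a nonrandom $\lambda_0$ such that choosing $\lambda\in\{0,\lambda_0\}$ by $C_p$ gives $E[\mathrm{Loss}]\ge c\rho^{1/4}$. This holds for every unbiased estimator of the degrees of freedom that is a function of $(z,s^2)$.

## 4 Examples

Theorem 3 uses a star with four leaves. All the other lower bounds use the following model. Fix $\delta_*>0$, put $b=2^{1/\delta_*}>1$, and let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^k$.

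- Adjacency: $D_1=\{2,3,4,5\}$, $D_2=D_5=\{1\}$, $D_3=\{1,4\}$, $D_4=\{1,3\}$.
- Relative sample sizes: $a_1=a_5=1$ and $a_2=a_3=a_4=\rho$.
- Coefficients: $\beta_1^*=0$, $\beta_2^*=\mathbf e_1$, $\beta_3^*=\beta_4^*=b\mathbf e_1$, $\beta_5^*=-H\mathbf e_1$, where $H>0$.

The key quantity is

$$\phi(z,\delta)=d_{13}^{-\delta}+d_{14}^{-\delta}-d_{12}^{-\delta},$$

which vanishes at $(\beta^*,\delta_*)$. When $\phi$ is near zero, the pull of vertex 2 on vertex 1 nearly balances the pull of vertices 3 and 4. The cluster $\{1,5\}$ can then be fitted between $\mathbf e_1$ and $b\mathbf e_1$, although $z_1$ is near $0$.

Moving $z_1$ in the direction $\mathbf e_1$ strengthens the short edge more than the two long ones, so the fit moves backward, at a speed of order $\lambda$. The criterion therefore gains an amount of order $\lambda$. Displacing the three well-observed vertices costs only $O(\lambda^2/(\rho\omega^2))$, so the criterion accepts a large displacement.

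A continuum of exponents can restore the balance for typical data. With a fixed exponent, the balance must occur by chance, and the distant vertex 5 widens the range of data for which $\lambda$ can complete it. The following lemma makes the mechanism precise (see Appendix C.1).

**Lemma 5.** There are $c_0,C_0>0$, depending only on $\delta_*$ and $k$, such that the following holds for every sufficiently small $\epsilon>0$. Suppose that $H\ge1/\epsilon$ and $\max_j\|z_j-\beta_j^*\|\le\epsilon$. Let $\mathcal T$ be a connected set of pairs $(\delta,\lambda)$ satisfying

$$|\delta-\delta_*|\le\epsilon,\qquad\max\{H^2,H^{1+\delta}\}\le\epsilon\lambda,\qquad d_{34}\le\lambda/\rho\le\epsilon.\tag{8}$$

If $\lambda\phi\le H/2$ at one point of $\mathcal T$ and $\lambda\phi\ge2H$ at another, then some point of $\mathcal T$ satisfies

$$\nu^{(3)}\le-c_0\lambda,\qquad Q\le C_0(H^2+\lambda^2/\rho).\tag{9}$$

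## 5 Conclusion

The term that makes $\nu^{(3)}$ unbiased can be large and negative, and minimizing $C_p$ seeks out the tuning parameters at which this happens. Our bounds concern the worst case, so they do not contradict the simulations in [6]. They show that those simulations cannot be extended to a uniform guarantee. Truncating $\nu^{(3)}$ at zero restores a risk bound of the LS order, and leaves the criterion unchanged wherever $\nu^{(3)}\ge0$.

Some cases remain open. For $k\ge2$ and finite $\Delta$ with $\delta_0>1$, we know only that the exponent of $\rho$ lies between $(1+\delta_0)/(4\delta_0)$ and $1/2$. For $k\ge2$ and $\delta_0=0$, we give no upper bound. The upper bounds for $\nu^{(3)}$ are proved only for orthogonal designs without the common coefficient allowed in [6]. The lower bounds apply to the model of [6], which contains ours.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

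Let $e=(j,\ell)$, $\theta=\theta_e$ and $U=\{i:\theta'\hat\beta_i\ge\theta'\hat\beta_j\}$. Then $j\in U$ and $\ell\notin U$. Every edge $(i,i')$ with $i\in U$ and $i'\notin U$ is cut and has $\theta'\theta_{ii'}>0$. Summing (4) over $U$ therefore gives

$$f_e\le\sum_{i\in U}a_i\theta'(z_i-\hat\beta_i)\le\sqrt{m\rho Q}.$$

For part (2), put $K=m^{2/\delta}$. Keep only the edges $e'$ with $d_{e'}\le Kd_e$, and let $S$ be the vertex set of the component containing $e$. Every edge $e'$ of the original graph that leaves $S$ has $f_{e'}\le f_e/m^2$, so these values sum to at most $f_e/2$. Summing (4) over $S\cap U$ and over $S\setminus U$ gives

$$\sum_{i\in S\cap U}a_i\theta'(z_i-\hat\beta_i)\ge\frac{f_e}2,\qquad\sum_{i\in S\setminus U}a_i\theta'(z_i-\hat\beta_i)\le-\frac{f_e}2.$$

Hence some $i\in S\cap U$ has $\theta'(z_i-\hat\beta_i)\ge f_e/(2m\rho)$, and some $i'\in S\setminus U$ has $\theta'(z_{i'}-\hat\beta_{i'})\le0$. Since $\theta'\hat\beta_i>\theta'\hat\beta_{i'}$, we obtain

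$$\frac{f_e}{2m\rho}\le\theta'(z_i-z_{i'})\le mKd_e.\qquad\square$$

### A.2 Proof of Lemma 2

By symmetry, assume that $h=z_j-\hat\beta_j>0$. The interval $[\hat\beta_j,z_j]$ contains an open interval $(x-h/m,x)$ in which no $z_i$ lies. Let $U=\{i:z_i\ge x,\ \hat\beta_i\le\hat\beta_j\}$. Then $j\in U$, and $z_i>\hat\beta_i$ for all $i\in U$.

Consider an edge $(i,i')$ leaving $U$. Either $\hat\beta_{i'}>\hat\beta_j$, in which case $\theta_{ii'}=-1$, or $z_{i'}<x$, in which case $d_{ii'}\ge h/m$. Summing (4) over $U$ gives $a_jh\le m^2\lambda(h/m)^{-\delta}$, which implies the claim. $\square$

### A.3 Proof of Lemma 3

At the selected pair, $2\hat\nu\le\Psi\le-t+1\le-t/2$. By (6) and Lemma 1 (1),

$$t/4\le-\hat\nu\le\delta_1m^2\sqrt{m\rho\hat Q}\,/\mu.\qquad\square$$

### A.4 Proof of Lemma 4

Call a set or function *definable* if it is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and the power functions $x\mapsto x^r$ $(x>0)$ with fixed real $r$. Miller [9] proved that this structure is o-minimal and polynomially bounded. We use the following facts. The first is polynomial boundedness, and the others hold in every o-minimal expansion of the real field (van den Dries [13], Chapters 3, 4, 6 and 7).

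- **(O1)** Every definable function of one variable is $O(x^N)$ as $x\to\infty$, for some $N$.
- **(O2)** From a definable family of nonempty sets, one element of each can be chosen definably.
- **(O3)** Given finitely many definable sets and functions of $(p,x)\in\mathbb R^r\times\mathbb R$, there is an $N$ such that, for every $p$, the $x$-axis splits into at most $N$ points and open intervals with the following properties. The section of each set is a union of pieces. On each interval, each function is either undefined, or $C^1$ and monotone.
- **(O4)** The boundary of a definable set has Lebesgue measure zero.

There are finitely many graphs, so we fix one. The substitution $(z,\lambda)\mapsto(z/\omega,\lambda/\omega^{1+\delta})$ reduces the claim to $\omega=1$. Since $\delta$ is fixed, the unique minimizer $\hat\beta$ of (1) is a definable function of $(z,\lambda,a_1,\dots,a_m)$. So are the partition into clusters, $J$ and $g$.

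*Step 1: a bound along lines.* Let $i$ index one of the $mk$ coordinates of $z$, belonging to vertex $j$. Let $\mathcal A_i(t,h)$ be the set of $z$ for which some $\lambda>0$ satisfies

$$J_{ii}\le-t,\qquad|(z-\hat\beta)_i|\le h,\qquad|g_i|\le h.\tag{10}$$

We claim that

$$P(\mathcal A_i(t,h))\le C\sqrt{a_j}\,h/t.\tag{11}$$

Let $x$ be the $i$-th coordinate, and let $p$ collect the other coordinates together with $a_1,\dots,a_m,t,h$. The density of $x$ is at most $\sqrt{a_j}$. It therefore suffices to show that, for every $p$, the section of $\mathcal A_i(t,h)$ has length at most $Ch/t$.

By (O2), choose a definable $\lambda(p,x)$ satisfying (10) on this set. Let $r(p,x)=(z-\hat\beta)_i$, evaluated at this $\lambda$. By (O3), the section consists of at most $N$ points and intervals on which the clusters are constant, $\lambda$ and $\hat\beta$ are $C^1$, and $r$ is monotone. On these intervals, (7) gives

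$$\dot r=1-J_{ii}+g_i\dot\lambda/\lambda\ge t-h|\dot\lambda|/\lambda.$$

Thus, at each point, either $\dot r\ge t/2$ or $|\dot\lambda|/\lambda\ge t/(2h)$. Since $|r|\le h$, the first alternative holds on a set of length at most $4Nh/t$.

To handle the second, we show that there is an $L_0$ with the following property: there are no $p$ and $x_1<x_2$ such that $\lambda(p,\cdot)$ is $C^1$ and satisfies $|\dot\lambda|/\lambda\ge L_0/(x_2-x_1)$ throughout $[x_1,x_2]$. Otherwise such a triple $(p,x_1,x_2)$ exists for every value $L>0$ of the constant, and by (O2) it can be chosen definably in $L$. The derivative $\dot\lambda$ has constant sign on $[x_1,x_2]$. Hence the ratio of the larger to the smaller of $\lambda(p,x_1)$ and $\lambda(p,x_2)$ is a definable function of $L$ that is at least $\exp(L)$. This contradicts (O1).

By (O3), the second alternative holds on a bounded number of points and intervals. Each interval has length at most $2L_0h/t$. This proves (11).

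*Step 2: part (1).* On $\mathcal B(t,q)$, some coordinate $i$, belonging to a vertex $j$, has $J_{ii}\le-t/(mk)$. By the definition of $Q$ and (6), both $|(z-\hat\beta)_i|$ and $|g_i|$ are at most $\sqrt{q/a_j}$. Apply (11) and sum over $i$.

*Step 3: part (2).* For $k=1$ we have $M=T'AT$. Thus $\Gamma_{ii'}=1/a(S)$ if $i$ and $i'$ lie in the same cluster $S$, where $a(S)=\sum_{l\in S}a_l$, and $\Gamma_{ii'}=0$ otherwise.

On $\mathcal B(t,q)$, take $j$ with $J_{jj}\le-t/m$. By the definition of $J$, some cut edge $e$ at $j$ has $f_e/d_e\ge ta_j/(\delta m^2)$. Hence $\lambda=f_ed_e^\delta\le Cf_e^{1+\delta}(ta_j)^{-\delta}$, and Lemma 1 (1) gives

$$(\lambda/a_j)^{1/(1+\delta)}\le C\sqrt{\rho q}\;t^{-\delta/(1+\delta)}/a_j.\tag{12}$$

Let $S$ be the cluster of $j$. By Lemma 2,

$$|g_j|\le\frac1{a(S)}\sum_{i\in S}a_i|z_i-\hat\beta_i|\le m^3\Big(\frac\lambda{a(S)}\Big)^{1/(1+\delta)}\le m^3\Big(\frac\lambda{a_j}\Big)^{1/(1+\delta)}.$$

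The last expression also bounds $|z_j-\hat\beta_j|$. Apply (11) with $h$ equal to $m^3$ times the right side of (12), and sum over $j$. $\square$

## B Proofs for Section 3

### B.1 Proof of Proposition 1

All three estimators are nonnegative, so (3) gives $E[\hat Q/\omega^2]\le2mk+1$. Now apply (2). $\square$

### B.2 Proof of Proposition 2

Let $\hat\beta$ and $\tilde\beta$ be the fits at $z$ and $\tilde z$. Adding the two strong convexity inequalities for (1) gives

$$(\hat\beta-\tilde\beta)'A(\hat\beta-\tilde\beta)\le(z-\tilde z)'A(\hat\beta-\tilde\beta)+\sum_e(f_e-\tilde f_e)(\|B_e\tilde\beta\|-\|B_e\hat\beta\|).$$

The sum vanishes if $\delta\lambda=0$. Otherwise, only edges that are cut in at least one of the fits contribute. By Lemma 1 (2), a cut edge has $d_e\ge d_*$ for some $d_*>0$ that does not depend on $z$. If $\|z-\tilde z\|\le d_*/4$, every contributing edge thus has $d_e,\tilde d_e\ge d_*/2$, a range on which $d\mapsto d^{-\delta}$ is Lipschitz.

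It follows that $z\mapsto\hat\beta$ extends to a Lipschitz map on $\mathbb R^{mk}$, so Stein's identity [11] applies. By (O4), the clusters are locally constant at almost every $z$. By (7), the divergence is then $\mathrm{tr}(J)=\nu^{(3)}$ almost everywhere. Uniqueness follows from the completeness of $(z,s^2)$. $\square$

### B.3 Upper bounds in Theorems 1 and 2

Put $Y=\max\{-\hat\nu,0\}$. If $\delta_0>0$, then (6) and Lemma 1 (2) give $Y\le C\rho$. By (2) and (3),

$$E[\mathrm{Loss}]\le6mk+2+4E[\tau Y].\tag{13}$$

This proves the upper bound in Theorem 1.

Now let $\Delta$ be finite and $t\ge1$. On the event $t\le Y<2t$, we have $\hat\delta>0$ and $\hat\lambda>0$, and (3) gives $\hat Q\le C\omega^2\tau t$. Condition on $\tau$ and apply Lemma 4 (1) to each positive element of $\Delta$. This gives

$$t\,P(t\le Y<2t\mid\tau)\le C\sqrt{\tau t}.\tag{14}$$

Summing over $t=1,2,4,\dots$ up to $C\rho$ yields $E[Y\mid\tau]\le1+C\sqrt{\tau\rho}$.

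If $k=1$ and $\delta_0>1$, Lemma 4 (2) also bounds the left side of (14) by

$$C\sqrt{\tau\rho}\;t^{1/2-\delta_0/(1+\delta_0)}.$$

This bound decreases geometrically over $t=1,2,4,\dots$, while the bound in (14) increases geometrically. Both are of order $\sqrt\tau\rho^\alpha$ at $t=\rho^{2\alpha}$. Hence $E[Y\mid\tau]\le1+C\sqrt\tau\rho^\alpha$.

In either case, (13) and $E[\tau^{3/2}]\le3$ complete the proof. $\square$

### B.4 Lower bounds in Theorem 1

We first make an observation that is also used in B.5 and B.7. Take the model of Section 4 with $\delta_*\in\Delta$, and fix $\epsilon\le1/4$ as in Lemma 5. Fix $\eta>0$ so small that

$$8\eta\le\epsilon,\qquad\eta^{\delta_*}\le\epsilon,\qquad130C_0\eta\le c_0.$$

Let $\rho\to\infty$, with $\omega$, $\lambda_0$ and $H$ satisfying

$$\omega\le1,\qquad\lambda_0=\eta\omega^2\rho\to\infty,\qquad1/\epsilon\le H\le\lambda_0/\sqrt\rho.\tag{15}$$

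The variable $\rho d_{34}$ is distributed as $\omega\sqrt{2\rho}\,\chi_k$, and $\tau\to1$ in probability. Therefore the event

$$\mathcal G=\{1\le\rho d_{34}\le\lambda_0,\ \tau\ge1/2\}$$

has probability tending to one.

Suppose that $\mathcal G$ holds, that $\max_j\|z_j-\beta_j^*\|\le\epsilon$, and that some candidate with $\lambda\in[\lambda_0,8\lambda_0]$ satisfies (9). At this candidate,

$$\Psi\le\frac{130C_0\lambda_0^2}{\omega^2\rho}-2c_0\lambda_0\le-c_0\lambda_0.$$

Moreover $\mu\ge1/2$, so Lemma 3 gives

$$\hat Q/\omega^2\ge c\,\omega^2\rho.\tag{16}$$

For Theorem 1, let $\delta_*>0$ be an interior point of $\Delta$. Put $H=1/\epsilon$ and $\omega^2=1/n_0$, so that (15) holds for large $\rho$. Choose $\epsilon_1\in(0,\epsilon]$ with $[\delta_*-\epsilon_1,\delta_*+\epsilon_1]\subset\Delta$.

The function $\phi(\beta^*,\delta)=2b^{-\delta}-1$ is strictly decreasing and vanishes at $\delta_*$. Hence there is an $\epsilon_2\in(0,\epsilon]$ such that $\max_j\|z_j-\beta_j^*\|\le\epsilon_2$ implies

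$$\phi(z,\delta_*-\epsilon_1)\ge\epsilon_2,\qquad\phi(z,\delta_*+\epsilon_1)\le0.$$

On the intersection of this event with $\mathcal G$, and for large $\rho$, Lemma 5 applies to $\mathcal T=[\delta_*-\epsilon_1,\delta_*+\epsilon_1]\times\{\lambda_0\}$. Thus (16) holds there. The lower limit of the probability of this intersection is at least $1-2P(\chi_k^2>\epsilon_2^2n_0)$.

Since $\omega^2\rho=n_2/n_0^2\ge n/(5n_0^2)$ and $V\sim\chi^2_{5k}$, part (2) follows from (2). For the lower bound in part (1), fix $n_0$ so large that this probability exceeds $1/2$, and use the monotonicity of $R$ in $\rho$. $\square$

### B.5 Lower bound in Theorem 2

By monotonicity, we may take $\rho$ to be an integer. Let $\delta_*=\delta_0$, choose $\sigma$ so that $\omega=\rho^{\alpha-1/2}$, and put

$$\lambda_0=\eta\rho^{2\alpha},\qquad H=\lambda_0/\sqrt\rho=\eta\rho^{2\alpha-1/2}.$$

Since $1/4<\alpha\le1/2$, (15) holds for large $\rho$. Since $2\alpha-1/2\le1/(2\delta_0)$, we also have

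$$H^2/\lambda_0=\eta\omega^2\le\epsilon,\qquad H^{1+\delta_0}/\lambda_0=H^{\delta_0}\rho^{-1/2}\le\eta^{\delta_0}\le\epsilon.$$

Thus, on $\mathcal G$, the set $\mathcal T=\{\delta_*\}\times[\lambda_0,8\lambda_0]$ satisfies (8). For an interval $I$, define

$$\mathcal E(I)=\mathcal G\cap\Big\{\max_j\|z_j-\beta_j^*\|\le\epsilon,\ \ \phi(z,\delta_*)\in I\Big\}.$$

Take $I=[\rho^{-1/2}/4,\ \rho^{-1/2}/2]$. On $\mathcal E(I)$ we have $\lambda_0\phi\le H/2$ and $8\lambda_0\phi\ge2H$. Lemma 5 therefore applies, and (16) holds on $\mathcal E(I)$.

We next show that, under (15), any intervals $I\subset[0,\infty)$ with $\sup I=o(\omega)$ satisfy

$$P(\mathcal E(I))\ge c|I|/\omega\tag{17}$$

for large $\rho$. Let $x$ be the first coordinate of $z_1$. The function $\phi(\cdot,\delta_*)$ does not involve $z_5$, is smooth near $\beta^*$, and vanishes at $\beta^*$, where $\partial\phi/\partial x=-\delta_*(1-1/b)<0$. Hence there are constants $\epsilon_3,\epsilon_4\in(0,\epsilon/2]$ with the following property. If the vector of all coordinates other than $x$ is within $\epsilon_4\omega$ of its mean, then, as a function of $x\in[-\epsilon_3\omega,\epsilon_3\omega]$, $\phi$ is $C$-Lipschitz and its range contains $[0,c\omega]$.

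This condition and $\mathcal G$ are independent of $x$, and they hold together with probability at least $c$. When they hold, the set of $x$ in that interval with $\phi\in I$ has length at least $c|I|$. The density of $x$ there is at least $c/\omega$. This proves (17).

By (2), (16) and (17),

$$E[\mathrm{Loss}]\ge c\,\omega^2\rho\cdot\frac{\rho^{-1/2}}{\omega}-5k=c\rho^\alpha-5k.\qquad\square$$

### B.6 Proof of Theorem 3

Take the star with center $1$ and leaves $2,\dots,5$, with fixed equal sample sizes and $\omega=1$. Let $\delta\to0$ through positive elements of $\Delta$, and put

$$H=\delta^{-5},\qquad\beta^*=(0,0,H,H,H)',\qquad\lambda=\delta H/16.$$

Consider the event

$$|z_1|\le1,\qquad\frac1H\le z_2-z_1\le\frac2H,\qquad|z_j-H|\le1\ \ (j=3,4,5),\qquad\tau\ge\frac12.$$

Its probability is at least $c/H$. Since $\delta\log H\to0$, every edge has $f_e=(1+o(1))\lambda$, uniformly on this event. The values

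$$\hat\beta_2=z_2+f_{12},\qquad\hat\beta_1=z_1-f_{12}+\sum_{j=3}^5f_{1j},\qquad\hat\beta_j=z_j-f_{1j}\ \ (j=3,4,5)$$

are asymptotic to $\lambda$, $2\lambda$ and $H$, respectively. They are therefore ordered as required by (4), and so they form the fit. The last three are distinct, because $z_j-f_{1j}$ is strictly increasing in $z_j$.

Thus $\Gamma=I$ and $Q=(8+o(1))\lambda^2$. By (5),

$$\nu^{(3)}=5-2\delta\frac{f_{12}}{d_{12}}+2\delta\sum_{j=3}^5\frac{f_{1j}}{d_{1j}}\le-(16+o(1))\lambda^2.$$

Hence $\Psi\le-\lambda^2$ for small $\delta$. Lemma 3 with $\mu\ge1/H$ gives $\hat Q\ge c\delta^4H^2$ on the event. By (2),

$$E[\mathrm{Loss}]\ge c\delta^4H-5=c/\delta-5\to\infty.\qquad\square$$

### B.7 Proof of Proposition 3

By Proposition 2, it suffices to treat $\nu^{(3)}$. In the setting of B.4, take $\delta_*=\delta$, $H=1/\epsilon$, $\lambda_0=H\sqrt\rho$ and $\omega^2=\lambda_0/(\eta\rho)$. For large $\rho$, (15) holds, and $(\delta,\lambda_0)$ satisfies (8) on $\mathcal G$. Let

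$$I=\{x:|\lambda_0x-H-1-b|\le(b-1)/2\}.$$

We use the notation of Step 2 in Appendix C.1, with $k=1$. If $r_-=0$, then $\theta_+=1$ and $\lambda_0\phi\le-p=H+2+O(\epsilon)$. If $r_+=0$, then $\theta_-=1$ and $\lambda_0\phi\ge-p=H+2b+O(\epsilon)$. For small $\epsilon$, neither is possible on $\mathcal E(I)$, so both $r_-$ and $r_+$ are positive.

When $k=1$, Step 3 of Appendix C.1 needs nothing more, since $\Theta_\pm=0$. Hence (9) and (16) hold on $\mathcal E(I)$. Now $|I|\asymp\sup I\asymp\rho^{-1/2}$ and $\omega\asymp\rho^{-1/4}$, so (2) and (17) give $E[\mathrm{Loss}]\ge c\rho^{1/4}-5$. $\square$

## C Proof for Section 4

### C.1 Proof of Lemma 5

All implied constants depend only on $\delta_*$ and $k$. Put $f_-=f_{12}$ and $f_+=f_{13}+f_{14}$. Then $f_\pm=\lambda(1+O(\epsilon))$ and $f_+-f_-=\lambda\phi$.

*Step 1: two edges are never cut on $\mathcal T$.* By (8), $f_{34}/d_{34}\ge\rho\,\epsilon^{-\delta}$. For small $\epsilon$, Lemma 1 (2) therefore gives $\hat\beta_3=\hat\beta_4$.

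Projecting every $\beta_j$ onto the convex hull of $z_1,\dots,z_5$ does not increase (1). Hence the fitted vectors lie in this hull, whose diameter is at most $2H$. If $\{1,5\}$ were cut, (4) would give

$$\|z_5-\hat\beta_5\|=f_{15}\ge\lambda(2H)^{-\delta}\ge2^{-\delta}H/\epsilon>2H.$$

Thus $\hat\beta_1=\hat\beta_5$, and we denote this vector by $\xi$.

Apply (4) at vertex 2, and sum it over $\{3,4\}$. Since $d_{34}\le\lambda/\rho$, we obtain $\hat\beta_j-z_j=O(\lambda/\rho)$ for $j=2,3,4$. This proves the bound on $Q$ in (9) throughout $\mathcal T$. It also shows that $\hat\beta_2=\mathbf e_1+O(\epsilon)$ and $\hat\beta_3=b\mathbf e_1+O(\epsilon)$.

*Step 2: the position of $\xi$.* Put

$$\theta_-=\theta_{12},\qquad\theta_+=\frac{f_{13}\theta_{31}+f_{14}\theta_{41}}{f_+},\qquad r_-=\|\xi-\hat\beta_2\|,\qquad r_+=\|\hat\beta_3-\xi\|.$$

Then $\|\theta_\pm\|\le1$, with equality when $r_\pm>0$, and

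$$r_-\theta_-+r_+\theta_+=\hat\beta_3-\hat\beta_2=(b-1)\mathbf e_1+O(\epsilon).\tag{18}$$

Summing (4) over $\{1,5\}$ gives

$$f_-\theta_--f_+\theta_+=p,\qquad p=z_1+z_5-2\xi,\qquad\|p\|\le4H.\tag{19}$$

If $r_-$ and $r_+$ are both positive, then $\|p\|^2=(f_--f_+)^2+f_-f_+\|\theta_--\theta_+\|^2$. Hence

$$\|\theta_--\theta_+\|=O(H/\lambda)=O(\epsilon).\tag{20}$$

In all cases, (18) now shows that $r_-+r_+=b-1+O(\epsilon)$, and that $\theta_\pm=\mathbf e_1+O(\epsilon)$ whenever $r_\pm>0$. In particular $\xi=O(1)$, so $p=-H(\mathbf e_1+O(\epsilon))$. Taking inner products of (19) with $\theta_-$ and with $\theta_+$ gives

$$r_->0\ \Rightarrow\ \lambda\phi\ge-\theta_-'p>H/2,\qquad r_+>0\ \Rightarrow\ \lambda\phi\le-\theta_+'p<2H.$$

By hypothesis, $r_-=0$ at one point of $\mathcal T$ and $r_+=0$ at another. The minimizer of the strongly convex function (1) is continuous in $(\delta,\lambda)$, and $\mathcal T$ is connected. Thus some point of $\mathcal T$ has $r_-=r_+=(b-1)/2+O(\epsilon)$.

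*Step 3: the value of $\nu^{(3)}$ at this point.* The clusters are $\{1,5\}$, $\{2\}$ and $\{3,4\}$. Put $\Theta_\pm=I_k-\theta_\pm\theta_\pm'$. For $x=(x_1',x_2',x_3')'\in\mathbb R^{3k}$,

$$x'Mx=2\|x_1\|^2+\rho\|x_2\|^2+2\rho\|x_3\|^2+\frac{f_-}{r_-}\|\Theta_-(x_1-x_2)\|^2+\frac{f_+}{r_+}\|\Theta_+(x_1-x_3)\|^2.$$

Let $v=(\theta_-',0',0')'$. By (20) and (8), $v'Mv=2+O(H^2/\lambda)\le3$. Since $\lambda\le\rho$ and $\|\Theta_-x_1\|^2\le2\|\Theta_-(x_1-x_2)\|^2+2\|x_2\|^2$, we have $M\succeq vv'+c\lambda(I-vv')$. Therefore

$$M^{-1}\preceq vv'+(c\lambda)^{-1}(I-vv').$$

Put $\gamma=v'M^{-1}v$. Then $1/3\le1/(v'Mv)\le\gamma\le1$. The Cauchy–Schwarz inequality for the form $M^{-1}$ bounds its cross terms between $v$ and $v^\perp$ by $O(\lambda^{-1/2})$. As $\lambda\ge\epsilon^{-3}$, we obtain $M^{-1}=\gamma vv'+O(\epsilon)$.

The cut edges are $(1,2)$, $(1,3)$ and $(1,4)$. Each has $B_eTv=\theta_-$ and $u_e=-\mathbf e_1+O(\epsilon)$. The vector $\theta_e$ equals $\theta_-$ for the first edge and $-\theta_+$ for the other two. Thus $u_e'B_e\Gamma B_e'\theta_e$ equals $-\gamma+O(\epsilon)$ for the first edge and $\gamma+O(\epsilon)$ for the other two. Since $2b^{-1-\delta_*}=1/b$, (5) gives

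$$\nu^{(3)}\le3k-\delta\lambda\{\gamma(1-1/b)+O(\epsilon)\}.$$

For small $\epsilon$, this is at most $-c_0\lambda$ with $c_0=\delta_*(1-1/b)/6$. $\square$
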